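\documentclass[onecolumn]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Short Proof of the Bounds for the Minkowski Weighted k-Means Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Minkowski weighted $k$-means ($mwk$-means) algorithm learns a weight for each feature in each cluster. De Amorim and Makarenkov showed that its scaled objective lies between the sum of the smallest within-cluster dispersions and the sum of their geometric means, and that these bounds are reached as the exponent $p$ tends to $1$ and to $\infty$. Their proof eliminates the weights and then quotes the ordering and the limits of power means. We give a self-contained proof of a few lines that keeps the weights. It uses one identity, which expresses the cost of a cluster through any one of its features, and the inequality $\log t\le t-1$. The same identity yields the power-mean representation, the suppression and reversal results for the weights, and the optimality of the weight update needed for convergence.
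\end{abstract}

\section{Introduction}

Clustering algorithms group unlabelled data by comparing feature values, so their output depends on how much each feature is allowed to count. In $k$-means every feature counts equally. The $mwk$-means algorithm of de Amorim and Mirkin~\cite{mwk} instead gives more weight, within each cluster, to the features on which that cluster is compact. A single exponent $p>1$ sets both the distance and the strength of this preference.

De Amorim and Makarenkov~\cite{source} recently analysed the effect of $p$. Their central result, which we call the main theorem, is Theorem~2 of~\cite{source}. It bounds the objective by the minima and the geometric means of the within-cluster dispersions, and shows that each bound is sharp at one end of the range of $p$. Its proof first rewrites the objective as a sum of power means, in two lemmas, and then appeals to the classical theory of these means.

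This paper shows that neither stage is needed. The logarithm of a rescaled weight is proportional to the gap between the logarithms of the cluster's cost and of the corresponding dispersion. Since the weights add up to one, a single summation places the cost between two geometric means, one with the algorithm's weights and one with uniform weights. This gives both bounds and the limit $p\to\infty$ at once.

Our contributions are: (i) a short proof of the main theorem, including both limits, that quotes no result about means; (ii) short derivations, from the same identity, of the power-mean representation, the other three theorems of~\cite{source} and its dispersion-reversal lemma; and (iii) an example showing that the limit $p\to\infty$ must be taken with the dispersions, rather than the data, held fixed.

\section{Related work}

\subsection{Minkowski weighted $k$-means}

Let $S=\{S_1,\dots,S_k\}$ be a clustering of $n$ points $x_i\in\mathbb{R}^m$, with centroids $Z=\{z_1,\dots,z_k\}$, and let $p>1$. The dispersion of feature $v$ in $S_l$ and the $mwk$-means objective are
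\begin{equation}
\label{eq:objective}
D_{lv}=\sum_{x_i\in S_l}|x_{iv}-z_{lv}|^p,
\qquad
W_p(S,Z,w)=\sum_{l=1}^k\sum_{v=1}^m w_{lv}^pD_{lv},
\end{equation}
where the weights of each cluster are non-negative and add up to one. An iteration of the algorithm~\cite{mwk} has three steps. It assigns each $x_i$ to a cluster minimising $\sum_v w_{lv}^p|x_{iv}-z_{lv}|^p$. It then moves each $z_{lv}$ to the minimiser of $D_{lv}$, called the Minkowski centre. Lastly, it sets
\begin{equation}
\label{eq:weights}
w_{lv}=\frac{D_{lv}^{-1/(p-1)}}{\sum_{u=1}^m D_{lu}^{-1/(p-1)}}.
\end{equation}
We write $W_p(S,Z)$ for the objective at these weights. As in the main theorem, we assume that every $D_{lv}$ is positive, except in Section~\ref{sec:convergence}.

\subsection{Means and clustering objectives}

The power mean of order $r\ne0$ of positive numbers $D_1,\dots,D_m$ is $M_r=(\frac1m\sum_v D_v^r)^{1/r}$. Such means have a long history in clustering. Hathaway and Bezdek~\cite{hathaway} eliminated the memberships from the fuzzy $c$-means objective, which is algebraically the same as eliminating the weights from~\eqref{eq:objective}. Teboulle~\cite{teboulle} treated centre-based clustering through nonlinear means, and Xu and Lange~\cite{xu} built an algorithm on power means. For feature weighting, Fawley and de Amorim~\cite{shark} obtained a harmonic mean of dispersions.

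The proof in~\cite{source}, the only one of the main theorem that we know, belongs to this tradition. It substitutes~\eqref{eq:weights} into~\eqref{eq:objective}, simplifies, and identifies a power mean of negative order. It then quotes four facts: $\min_v D_v\le M_r$, the comparison of $M_r$ with the geometric mean, and the limits of $M_r$ as $r\to-\infty$ and as $r\to0$. In the standard treatment~\cite[Chapter~II]{hlp}, the second fact comes from the arithmetic--geometric mean (AM--GM) inequality, and the fourth from a separate expansion at $r=0$.

The ingredients of our proof are also classical. The constancy of $w_{lv}^{p-1}D_{lv}$ across features is the first-order condition from which~\eqref{eq:weights} is derived~\cite{huang,mwk}. Summing $\log t\le t-1$ over normalised values is the device behind P\'olya's proof of the AM--GM inequality~\cite[Chapter~2]{steele}, and behind a standard proof of Gibbs' inequality. Once the weights are eliminated, our inequality~\eqref{eq:sandwich} becomes a case of the known monotonicity of Gini means in their parameters (recalled, for instance, in~\cite{pasteczka}). We therefore claim no new inequality between means. The simplification lies in applying this device directly to the weights.

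\section{Theoretical analysis}

We first prove the main theorem, which takes Lemma~\ref{lemma:balance} and Theorem~\ref{thm:main} only. The later subsections recover the other results and illustrate the role of the hypotheses. Throughout, we write
\[
A_l=m^{p-1}\sum_{v=1}^m w_{lv}^pD_{lv},
\qquad
L_l=\min_v D_{lv},
\qquad
G_l=\prod_{v=1}^m D_{lv}^{1/m},
\]
with the weights given by~\eqref{eq:weights}. Thus $A_l$ is the scaled cost of $S_l$, and $m^{p-1}W_p(S,Z)=\sum_l A_l$.

\subsection{Bounds for the objective}

We start by observing that the cost of a cluster can be read from any one feature.

\begin{lemma}
\label{lemma:balance}
For every cluster $S_l$ and feature $v$, we have $A_l=(mw_{lv})^{p-1}D_{lv}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:weights}, the right-hand side does not depend on $v$. Hence it equals its own average with weights $w_{lv}$, which is $A_l$.
\end{proof}

This is all the preparation that the main theorem requires.

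\begin{theorem}[{\cite[Theorem~2]{source}}]
\label{thm:main}
If $p>1$ and all dispersions are positive, then
\[
\frac{1}{m^{p-1}}\sum_{l=1}^k L_l\;\le\;W_p(S,Z)\;\le\;\frac{1}{m^{p-1}}\sum_{l=1}^k G_l.
\]
For fixed dispersions, $m^{p-1}W_p(S,Z)$ tends to $\sum_l L_l$ as $p\to1^+$, and to $\sum_l G_l$ as $p\to\infty$.
\end{theorem}
\begin{proof}
It suffices to treat one cluster, so we omit $l$. For $t>0$,
\[
\log t\;\le\;t-1\;\le\;t\log t,
\]
the second inequality being the first applied to $1/t$. Put $t=mw_v$ and sum over $v$. The middle terms add up to zero, and $(p-1)\log(mw_v)=\log(A/D_v)$ by Lemma~\ref{lemma:balance}. Hence $\sum_v\log(A/D_v)\le0\le\sum_v w_v\log(A/D_v)$. That is,
\begin{equation}
\label{eq:sandwich}
\prod_{v=1}^m D_v^{w_v}\;\le\;A\;\le\;\prod_{v=1}^m D_v^{1/m}=G.
\end{equation}
The product on the left is at least $L$, which gives both bounds. As $p\to\infty$, each $w_v\to1/m$ by~\eqref{eq:weights}, so~\eqref{eq:sandwich} forces $A\to G$. Finally, Lemma~\ref{lemma:balance} and $w_v\le1$ give $A\le m^{p-1}L$, so $A\to L$ as $p\to1^+$.
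\end{proof}

The proof needs no closed form for the objective, and neither limit involves an indeterminate expression. It also shows why the upper bound becomes sharp: the two sides of~\eqref{eq:sandwich} meet as the weights become uniform. The power-mean representation, which was the starting point in~\cite{source}, is now a by-product.

\begin{cor}[{\cite[Lemmas~1 and~2]{source}}]
\label{cor:mean}
With $r=-1/(p-1)$,
\[
W_p(S,Z)=\frac{1}{m^{p-1}}\sum_{l=1}^k M_r(D_{l1},\dots,D_{lm}).
\]
\end{cor}
\begin{proof}
Raising the identity of Lemma~\ref{lemma:balance} to the power $r$ gives $w_{lv}A_l^r=D_{lv}^r/m$. Summing over $v$ gives $A_l=M_r(D_{l1},\dots,D_{lm})$.
\end{proof}

For $k=1$ and $p=2$, the upper bound thus says that the harmonic mean is at most the geometric mean, which is the AM--GM inequality for the reciprocals. Any self-contained proof of Theorem~\ref{thm:main} must therefore prove that inequality along the way. The proof above obtains the whole theorem with little more work than P\'olya's proof of this special case.

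\subsection{Feature weights and rescaling}

We next turn to the suppression of features with high dispersion. The Cluster-Adaptive Feature Extraction method of~\cite{source} takes the centroids to be Minkowski centres and replaces $x_{iv}$ by $w_{lv}x_{iv}$ for $x_i\in S_l$. Let $\tilde D_{lv}$ denote the dispersions of the rescaled data about their own Minkowski centres.

\begin{cor}[{\cite[Theorems~3 and~4, Lemma~3]{source}}]
Let $C>1$.
\begin{enumerate}
\item[(a)] If $D_{lu}\ge CD_{lv}$, then $w_{lv}\ge C^{1/(p-1)}w_{lu}$.
\item[(b)] If $D_{lu}\ge CD_{lv}$ for all $v\ne u$, then $w_{lu}\le\bigl(1+(m-1)C^{1/(p-1)}\bigr)^{-1}$.
\item[(c)] $D_{lu}>D_{lv}$ if and only if $\tilde D_{lu}<\tilde D_{lv}$.
\end{enumerate}
\end{cor}
\begin{proof}
Lemma~\ref{lemma:balance} gives $w_{lv}/w_{lu}=(D_{lu}/D_{lv})^{1/(p-1)}$, and hence (a). Summing (a) over $v\ne u$ gives $1-w_{lu}\ge(m-1)C^{1/(p-1)}w_{lu}$, which is (b). Rescaling a feature rescales its Minkowski centre by the same factor, so
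\[
\tilde D_{lv}=w_{lv}^pD_{lv}=m^{1-p}A_l\,w_{lv}.
\]
The rescaled dispersions of a cluster are therefore proportional to its weights, whose order is opposite to that of the original dispersions. This proves (c).
\end{proof}

\subsection{Convergence}
\label{sec:convergence}

The convergence theorem of~\cite{source} takes as known that~\eqref{eq:weights} minimises the objective. We include the standard convexity argument, which Lemma~\ref{lemma:balance} makes immediate, followed by the usual finiteness argument for $k$-means. To define the algorithm in all cases, we let a cluster with a zero dispersion put all its weight on one such feature, and let an empty cluster keep its centroid. The algorithm stops when an iteration leaves the objective unchanged.

\begin{proposition}[{\cite[Theorem~1]{source}}]
For $p>1$, no iteration of $mwk$-means increases the objective, and the algorithm stops after finitely many iterations.
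\end{proposition}
\begin{proof}
Consider a cluster with positive dispersions, and any $y_1,\dots,y_m\ge0$ adding up to one. Convexity gives $y_v^p\ge w_{lv}^p+pw_{lv}^{p-1}(y_v-w_{lv})$. Multiplying by $m^{p-1}D_{lv}$, summing, and using Lemma~\ref{lemma:balance},
\[
m^{p-1}\sum_v y_v^pD_{lv}\;\ge\;A_l+pA_l\sum_v(y_v-w_{lv})=A_l.
\]
So the weight update is optimal. It is also optimal for a cluster with a zero dispersion, whose cost becomes zero. In a non-empty cluster, $D_{lv}$ is continuous in $z_{lv}$ and tends to infinity with $|z_{lv}|$, so it has a minimiser, and this does not depend on the weights. Each iteration therefore ends at the value $\min_{Z,w}W_p(S,Z,w)$, which depends on $S$ alone. The assignment step cannot increase the objective either. The successive values thus form a non-increasing sequence in a set of at most $k^n$ numbers, and so are eventually constant.
\end{proof}

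\subsection{Illustration of the bounds}

Consider one cluster with $m=2$, $p=2$ and dispersions $(1,4)$. The weights are $(4/5,1/5)$, and either feature gives $A=8/5$ in Lemma~\ref{lemma:balance}. Inequality~\eqref{eq:sandwich} reads $4^{1/5}\le8/5\le2$. Its left side, about $1.32$, improves on the lower bound $L=1$.

The limits in Theorem~\ref{thm:main} hold the dispersions fixed, as the proof in~\cite{source} implicitly does. One cannot hold the data fixed instead. For the cluster $\{(1,2),(-1,-2)\}$, the Minkowski centre is the origin and the dispersions are $(2,2^{p+1})$. Then $w_1/w_2=2^{p/(p-1)}>2$, so $4w_1w_2<8/9$. Multiplying the two instances of Lemma~\ref{lemma:balance} gives
\[
\frac{A}{G}=(4w_1w_2)^{(p-1)/2}<\left(\frac89\right)^{(p-1)/2},
\]
so the ratio of the objective to its upper bound tends to $0$ as $p\to\infty$.

\section{Conclusion}

We have given a short, self-contained proof of the bounds of de Amorim and Makarenkov for the $mwk$-means objective, including their sharpness in both limits. The cost of a cluster is determined by the weight and dispersion of any one feature, and one summation then places it between a weighted and an unweighted geometric mean. The same identity accounts for the power-mean representation, the suppression of dispersed features, the reversal under rescaling, and the optimality of the weight update.

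The proof of Theorem~\ref{thm:main} uses nothing about the dispersions except their positivity. It therefore applies unchanged to other measures of dispersion, provided the objective has the form $\sum_{l,v}w_{lv}^pD_{lv}$ with the weights~\eqref{eq:weights}.

\end{document}
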